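# The exact worst-case quality of combinatorial and LP-based lower bounds for single-machine scheduling with $K$ release dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-bound algorithms for minimizing total weighted completion time on one machine with release dates use lower bounds obtained by job splitting or by linear programming (LP). Uma, Wein and Williamson showed that the basic job-splitting bound equals the value of the preemptive time-indexed LP, and deduced that it is within a factor of 1.6853 of the optimum. We determine the worst-case ratio of this bound for every number $K$ of distinct release dates: it is exactly $1/(1-(1-1/K)^K)$. The same value is exact for the stronger job-splitting bound of Belouadah, Posner and Potts, for the optimal preemptive schedule, and for the nonpreemptive time-indexed LP.

These ratios come from a tight one-parameter family of inequalities, which gives sharper guarantees when processing times account for a large share of the lower bound. A schedule meeting each inequality can be found deterministically with $O(n^2)$ arithmetic operations.

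*Keywords:* Job splitting; Time-indexed relaxations; Integrality gap; Scheduling

## 1. Introduction

An exact algorithm for an NP-hard scheduling problem discards a partial schedule when a lower bound shows that it cannot be completed cheaply. It is therefore important to know how far below the optimum such a bound can lie. Some of the bounds in use are values of linear programs. Others are combinatorial: jobs are cut into pieces, and the pieces are scheduled greedily. A bound of either kind is called a *$\rho$-relaxation* if the optimum never exceeds $\rho$ times its value. The least such $\rho$ over a class of instances is its *worst-case ratio* on that class.

We study these ratios for $1|r_j|\sum w_jC_j$. There are $n$ jobs. Job $j$ has a positive integer processing time $p_j$, a nonnegative integer release date $r_j$ and a weight $w_j\ge0$, and not all weights are zero. Each job must run without interruption on a single machine, starting no earlier than its release date. With $C_j$ denoting the completion time of job $j$, the aim is to minimize $\sum_jw_jC_j$. We write $OPT$ for the minimum, and $OPT^{pmtn}$ for the minimum when preemption is allowed.

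### 1.1. Discussion of previous related work

Dyer and Wolsey [4] studied the two time-indexed relaxations that concern us. The $y_{jt}$-LP records when each job is processed and can be solved greedily. The stronger $x_{jt}$-LP records when each job completes. On the combinatorial side, Belouadah, Posner and Potts [2] based a branch-and-bound algorithm on two job-splitting bounds, called $BPP1$ and $BPP2$.

Worst-case guarantees came from approximation algorithms. Phillips, Stein and Wein [10] converted preemptive schedules into nonpreemptive ones, and Hall et al. [8] showed that the $y_{jt}$-LP is a 3-relaxation. Goemans [6] lowered the factor to 2, and Goemans, Queyranne, Schulz, Skutella and Wang [7] to 1.6853, the best published value known to us. These last two results sequence the jobs by *$\alpha$-points*, the times at which a randomly chosen fraction of each job has been processed. Instances of Queyranne and Wang, presented in [7], show that no factor below $e/(e-1)$ holds for all instances.

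Uma, Wein and Williamson [11] joined the two lines of work by proving that $BPP1$ equals the $y_{jt}$-bound. It follows that both job-splitting bounds are 1.6853-relaxations. They also extended the $e/(e-1)$ examples to $BPP2$, and showed that $BPP2$ and the $x_{jt}$-bound are incomparable.

Chekuri et al. [3] showed that an exponential density for $\alpha$ increases each preemptive completion time by a factor of at most $e/(e-1)$ in expectation. Epstein and Levin [5] identified $e/(e-1)$ as the supremum of $OPT/OPT^{pmtn}$. These results do not give the same guarantee for $BPP1$, which can be smaller than $OPT^{pmtn}$. The problem also has an approximation scheme [1], but that does not measure the quality of these bounds.

### 1.2. Discussion of results

We show that on instances with at most $K$ distinct release dates, the worst-case ratio of $BPP1$ and of the $y_{jt}$-LP is exactly
$$\rho_K=\frac1{1-(1-1/K)^K}.$$
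On instances with $n$ jobs it is exactly $\rho_n$. Table 1 lists some values. The upper bound needs only that at most $K-1$ splits occur between the start and the completion of any one job, so it also applies to long instances whose splits are spread out.

**Table 1.** Exact worst-case ratios, rounded to four decimals.

| $K$ | 2 | 3 | 4 | 5 | 10 | 50 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho_K$ | 1.3333 | 1.4211 | 1.4629 | 1.4874 | 1.5353 | 1.5727 | 1.5820 |

For every number $K$ of release dates, $BPP2$, $OPT^{pmtn}$ and the $x_{jt}$-LP have this same worst-case ratio. Thus none of them improves on the greedy bound in the worst case.

These statements are the case $\delta=1$ of an inequality that we prove, and show to be tight, for all $K$ and all $0<\delta\le1$:
$$\Bigl(1-(1-\delta/K)^K\Bigr)\,OPT\;\le\;LB^{BPP1}-(1-\delta)\sum_jw_jp_j .$$
Smaller values of $\delta$ give the exact ratio when $\sum_j w_jp_j$ is at least a prescribed fraction $\sigma\ge1/(e-1)$ of the bound. All our results concern one machine.

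The proof uses the nested structure of the greedy schedule, as in [7]. From [3] it takes the idea of balancing the delay that a job causes against the idle time that absorbs this delay. The resulting recurrence, and the constant $\rho_K$, are familiar from randomized ski rental [9]. The additional step is to schedule first the jobs that interrupt a given job, and then to allow that job into *their* idle periods, with probabilities that depend on their schedule. Our tight instances adapt those of Queyranne and Wang.

Section 2 recalls the lower bounds. Section 3.1 proves the guarantee, and Section 3.2 gives the matching instances.

## 2. Background

### 2.1. LP-relaxations

Let $T=\max_jr_j+\sum_jp_j$. In both programs below, variables outside the stated range are zero.

**The $y_{jt}$-LP** has variables $y_{jt}\ge0$ for $r_j<t\le T$:
$$\text{minimize }\sum_jw_j\Bigl(\frac{p_j}2+\frac1{p_j}\sum_t\bigl(t-\tfrac12\bigr)y_{jt}\Bigr)\quad\text{subject to}\quad\sum_ty_{jt}=p_j\ \ \forall j,\qquad\sum_jy_{jt}\le1\ \ \forall t .$$

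**The $x_{jt}$-LP** has variables $x_{jt}\ge0$ for $r_j+p_j\le t\le T$:
$$\text{minimize }\sum_j\sum_tw_j\,t\,x_{jt}\quad\text{subject to}\quad\sum_tx_{jt}=1\ \ \forall j,\qquad\sum_j\sum_{s=t}^{t+p_j-1}x_{js}\le1\ \ \forall t .$$

We denote their values by $LB^y$ and $LB^x$.

### 2.2. Combinatorial relaxations

Rank the jobs by nonincreasing $w_j/p_j$, breaking ties by earlier release date and then by index. The *split schedule* always processes the highest-ranked job that is released and unfinished. Each interruption of an unfinished job is a *split*. Let $M_j$ be the mean of the times at which this schedule processes $j$.

The bound $BPP1$ divides the weight of each job among its pieces in proportion to their lengths. It charges each piece, per unit of weight, its completion time plus the total length of the later pieces of the same job. The bound $BPP2$ moves weight towards later pieces. We use only the following known facts:
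$$LB^{BPP1}=LB^y=\sum_jw_j\bigl(M_j+p_j/2\bigr),\tag{1}$$
$$LB^{BPP1}\le LB^{BPP2}\le OPT^{pmtn}\le OPT,\qquad LB^y\le LB^x\le OPT.\tag{2}$$
The first equality in (1) is Theorem 3.1 of [11]. The second says that the split schedule solves the $y_{jt}$-LP [4,6,7]. For the two chains in (2), see [2,11] and [4], respectively.

A *block* is a nonempty set $B$ of jobs whose pieces exactly fill one time interval of the split schedule. We write $p(B)$ and $w(B)$ for its total processing time and weight. The jobs of a maximal busy period form a block.

Suppose that job $j$ starts at time $a_j$ and is split after receiving $z_1<\dots<z_h$ units of processing. The set $B_i$ of jobs processed during its $i$th interruption is a block [7]. Indeed, the machine stays busy, and these jobs outrank $j$. None of them was available while $j$ was running, and all of them finish before $j$ resumes. Hence $\{j\}\cup B_1\cup\dots\cup B_h$ is also a block, which we call the *span* of $j$.

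A fraction $1-z_i/p_j$ of job $j$ is processed after $B_i$. With $L_j=M_j-p_j/2$, we therefore have
$$L_j=a_j+\sum_{i=1}^h\Bigl(1-\frac{z_i}{p_j}\Bigr)p(B_i),\qquad LB^y=\sum_jw_j(L_j+p_j).\tag{3}$$

For each span, count the splits of all its jobs, and let $\kappa$ be one more than the largest count. Different splits occur at different release dates, and none occurs at the earliest one. So $\kappa$ is at most the number of distinct release dates, and in particular $\kappa\le n$.

## 3. Worst-case evaluation of the lower bounds

### 3.1. The guarantee

**Theorem 3.1.** *Let $K\ge1$ be an integer and let $0<\delta\le1$. Every instance of $1|r_j|\sum w_jC_j$ with $\kappa\le K$ has a nonpreemptive schedule such that*
$$\Bigl(1-(1-\delta/K)^K\Bigr)\sum_jw_jC_j\;\le\;LB^{BPP1}-(1-\delta)\sum_jw_jp_j .\tag{4}$$
*Such a schedule can be found deterministically with $O(n^2)$ arithmetic operations.*

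By (1) and (3), the right-hand side of (4) is $\sum_jw_j(L_j+\delta p_j)$. If $K=1$, the split schedule is nonpreemptive and has $C_j=L_j+p_j$, so it satisfies (4). From now on let $K\ge2$ and $\kappa\le K$, and put
$$\theta=(1-\delta/K)^K,\qquad\rho=\frac1{1-\theta},\qquad\varepsilon=\rho-1=\theta\rho .$$
Bernoulli's inequality gives $\rho\delta\ge1$.

The proof builds schedules block by block. We first describe these partial schedules and prove three lemmas.

Let $B$ be a block that starts at time $a$. A *layout* $\Lambda$ of $B$ is a list consisting of the jobs of $B$, each appearing once, and of *gaps*, which are idle periods of positive length. The entries are executed consecutively from time $a$, and two gaps may be adjacent. We require three properties.

- **(L1)** No job $k$ starts before $a_k$. In particular, release dates are respected.
- **(L2)** The number of gaps is at most the number of splits of jobs in $B$.
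- **(L3)** In every suffix of the list, the total length of the gaps is at most the total length of the jobs.

Let $I(\Lambda)$ be the total length of the gaps. We compare the completion time of job $k\in B$ with the target
$$U_k(a)=a+\rho(L_k-a+\delta p_k)=\rho(L_k+\delta p_k)-\varepsilon a,$$
and the idle time with $\varepsilon p(B)$. The two excesses are
$$\eta_k(\Lambda)=C_k(\Lambda)-U_k(a),\qquad\xi(\Lambda)=I(\Lambda)-\varepsilon p(B).$$

The first lemma is the source of the constant in (4).

**Lemma 3.2.** *Let $0<c\le1$ and let $k>c$ be an integer. Partition $(0,c]$ into at most $k$ intervals of the form $(s',s'']$, and let $\Phi:(0,c]\to[0,1]$ be constant on each. If*
$$\Phi(s)\ge\min\Bigl\{1,\ \varepsilon s+\int_0^s\Phi\Bigr\}\tag{5}$$
*for all $s\in(0,c]$, then*
$$\varepsilon c+\int_0^c\Phi\ \ge\ \min\bigl\{1,\ \varepsilon\bigl((1-c/k)^{-k}-1\bigr)\bigr\}.$$

**Proof.** Let $H(s)=\varepsilon+\varepsilon s+\int_0^s\Phi$. We may assume $H(c)<1+\varepsilon$. Then (5) gives $\varepsilon+\Phi(s)\ge H(s)$ throughout. For an interval $(s',s'']$ of the partition with length $d$,
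$$H(s'')-H(s')=d\,(\varepsilon+\Phi(s''))\ge d\,H(s''),$$
so $H(s')\le(1-d)H(s'')$. Combine these inequalities, adding intervals of length zero if there are fewer than $k$. The arithmetic–geometric mean inequality gives $\varepsilon=H(0)\le(1-c/k)^kH(c)$. □

For an integer $1\le i\le K-1$ and $0<z<1$, define
$$b(i,z)=\min\bigl\{1,\ \varepsilon\bigl((1-z/i)^{-i}-1\bigr)\bigr\}>0,\qquad\lambda(i,z)=\frac{\varepsilon+b(i,z)-\rho z}{\varepsilon}.$$

**Lemma 3.3.** *Write $b=b(i,z)$ and $\lambda=\lambda(i,z)$. Then $\lambda\ge0$. If $i\le K-2$ and $b<\varepsilon$, then*
$$\lambda\ge\frac{(\varepsilon-b)(1-b)}{\varepsilon+b}.$$

**Proof.** If $b=1$, then $\varepsilon\lambda=\rho(1-z)>0$ and both claims hold. Let $b<1$. The first claim is then equivalent to $z(1-z/i)^i\le\theta$. By the arithmetic–geometric mean inequality, and since $(1-1/k)^k$ increases with $k$,
$$z(1-z/i)^i\le\Bigl(\frac i{i+1}\Bigr)^{i+1}\le(1-1/K)^K\le\theta .$$

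For the second claim put $u=b/\varepsilon\in(0,1)$ and $s=u/(1+u)$, so that $z=i\bigl(1-(1-s)^{1/i}\bigr)$. Using $\varepsilon=\theta\rho$, the claim rearranges to
$$z/s\le\theta\bigl(3+\varepsilon+(1-\varepsilon)u\bigr).$$
The binomial series gives
$$\frac zs=1+\sum_{m\ge1}\frac{(1-\frac1i)(2-\frac1i)\cdots(m-\frac1i)}{(m+1)!}\,s^m\le1+\Bigl(1-\frac1i\Bigr)\sum_{m\ge1}\frac{s^m}{m+1}.$$
Since $\sum_{m\ge1}s^m=u$ and $s\le(1+u)/4$, the last sum is at most $s/6+u/3\le1/24+3u/8$. It remains to show that
$$1+\Bigl(1-\frac1i\Bigr)\Bigl(\frac1{24}+\frac{3u}8\Bigr)\le\theta\bigl(3+\varepsilon+(1-\varepsilon)u\bigr).\tag{6}$$
Both sides are affine in $u$, so we check $u=0$ and $u=1$. As $K\ge i+2$, we have $\theta\ge(1-\frac1{i+2})^{i+2}\ge\frac8{27}$, and hence $\varepsilon\ge\frac8{19}$.

Let $u=0$. If $i=1$, the left side of (6) is 1 and the right side is at least $\frac8{27}\cdot\frac{65}{19}=\frac{520}{513}$. If $i\ge2$, the right side is at least $\frac{81}{256}\cdot\frac{65}{19}>\frac{25}{24}$.

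Let $u=1$. Then (6) reads $\frac{17}{12}-\frac5{12i}\le4\theta$. The logarithmic series gives $k\ln(1-1/k)\ge-1-\frac1{2(k-1)}$ for $k\ge2$. Taking $k=i+2$,
$$4\theta\ge\frac4e\Bigl(1-\frac1{2(i+1)}\Bigr)\ge1.47-\frac{0.735}{i+1}.$$
It therefore suffices that $0.05+0.41/i\ge0.735/(i+1)$. This holds because $(i+1)(0.05+0.41/i)\ge0.46+2\sqrt{0.0205}>0.74$. □

The main step inserts a job among the layouts of the blocks that interrupt it.

**Lemma 3.4.** *Let $B$ be the span of a job $j$ that is split $h\ge1$ times, with $z_i$ and $B_i$ as in Section 2.2. Put $\lambda_i=\lambda(i,z_i/p_j)$. For any layouts $\Lambda_1,\dots,\Lambda_h$ of $B_1,\dots,B_h$, there is a random layout $\Lambda$ of $B$ such that*

*(a) $\mathbb E\,\eta_k(\Lambda)\le\eta_k(\Lambda_i)+\sum_{l<i}\xi(\Lambda_l)$ for all $i$ and all $k\in B_i$;*

*(b) $\mathbb E\,\xi(\Lambda)\le\sum_i\xi(\Lambda_i)$;*

*(c) $\mathbb E\,\eta_j(\Lambda)\le\sum_i\lambda_i\,\xi(\Lambda_i)$.*

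**Proof.** Rescale time so that $p_j=1$. Write $a=a_j$, $z_0=0$, $I_i=I(\Lambda_i)$ and $b_i=b(i,z_i)$. Block $B_i$ starts at $a+z_i+\sum_{l<i}p(B_l)$.

*Step 1: the candidate layouts.* Form the list
$$\text{gap of length }z_1-z_0,\quad\Lambda_1,\quad\text{gap of length }z_2-z_1,\quad\Lambda_2,\quad\dots,\quad\text{gap of length }z_h-z_{h-1},\quad\Lambda_h .$$
Call the $h$ new gaps *outer*. Number all gaps $1,\dots,N$ in order. By (L2), $N$ is at most the number of splits in $B$, so $N\le K-1$.

Let $d_g$ be the length of gap $g$. Put $i(g)=i$ if $g$ is the $i$th outer gap or lies in $\Lambda_i$. Define
$$D_g=\sum_{f\le g}d_f,\qquad\ell_g=D_g-\sum_{l<i(g)}I_l,\qquad m_g=\max_{f\le g}\ell_f,$$
with $D_0=\ell_0=m_0=0$. The $i$th outer gap has $\ell_g=z_i$. Also $\ell_g\le\ell_{g-1}+d_g$, so
$$0\le m_g-m_{g-1}\le d_g,\qquad\ell_g\le m_g\le D_g .$$

For $G\in\{1,\dots,N+1\}$, insert $j$ immediately before gap $G$, or at the end if $G=N+1$. Then change the gap lengths so that the first $g$ gaps have total length
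$$J_g=\begin{cases}m_g,&g<G,\\ \max\{m_{G-1},\,m_g-1\},&g\ge G,\end{cases}$$
and delete gaps of length zero. Call the resulting list $\Lambda^G$. We check that it is a layout.

We have $0\le J_g-J_{g-1}\le d_g$, so no gap grows, and (L2) holds. An outer gap $g\ge G$ has $\ell_g<1$, so $J_g=J_{g-1}$ and the gap disappears. A suffix that contains an outer gap thus also contains $j$, whose length exceeds that of all outer gaps together. With (L3) for the $\Lambda_i$, this proves (L3).

For $k\in B_i$, let $g=g(k)$ be the last gap before $k$ in the original list, and let $P$ be the total length of the jobs before $k$ in that list. Then $i(g)=i$. Job $k$ starts at $a+\ell_g+P$ in $\Lambda_i$, and at $a+J_g+\mathbf 1[G\le g]+P$ in $\Lambda^G$. Its delay is therefore
$$\Delta_g=\begin{cases}m_g-\ell_g,&g<G,\\ \max\{m_g,\,1+m_{G-1}\}-\ell_g,&g\ge G.\end{cases}\tag{7}$$
This is nonnegative, and $j$ starts no earlier than $a$, so (L1) holds. Replacing $m$ by $D$ in (7) gives
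$$\Delta_g\le\sum_{l<i}I_l+\mathbf 1[G\le g]\,(1+D_{G-1}-D_g)^+ ,\tag{8}$$
where $t^+=\max\{t,0\}$.

*Step 2: the distribution of $G$, and part (a).* Set $q_0=0$. For $g=1,\dots,N$, let $q_g$ be the largest number in $[q_{g-1},1]$ such that
$$\sum_{f=1}^g(q_f-q_{f-1})(1+D_{f-1}-D_g)^+\le\varepsilon z_{i(g)}.\tag{9}$$
Such a number exists, because the choice $q_g=q_{g-1}$ satisfies (9) by induction. If $q_g<1$, then (9) holds with equality. Choose $G$ with $\Pr[G\le g]=q_g$ for $g\le N$, and let $\Lambda=\Lambda^G$.

By (8) and (9), a job of $B_i$ has expected delay at most $\sum_{l<i}I_l+\varepsilon z_i$. Its target as a job of $B$ exceeds its target as a job of $B_i$ by $\varepsilon z_i+\varepsilon\sum_{l<i}p(B_l)$. Subtracting proves (a).

*Step 3: growth of the probabilities.* Fix $i$. Lay the first $i$ outer gaps and then the gaps of $\Lambda_i$ end to end, starting at 0. Gap $g$ of this sequence occupies $(\ell_g-d_g,\ell_g]$. Let $Q_i(s)=q_g$ on this interval, and let $Q_i(s)=1$ for $s>z_i+I_i$. The function $Q_i$ is nondecreasing. We claim that
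$$Q_i(s)\ge\min\Bigl\{1,\ \varepsilon\min\{s,z_i\}+\int_0^sQ_i\Bigr\}\qquad(0<s\le1).\tag{10}$$

Suppose that $Q_i(s)<1$, and let $g$ be the gap containing $s$. Equality in (9) gives
$$q_g=\varepsilon z_{i(g)}+\sum_{f=1}^g(q_f-q_{f-1})\min\{1,D_g-D_{f-1}\}.$$
Here $z_{i(g)}\ge\min\{s,z_i\}$. In $\int_0^sQ_i$, the increment $q_f-q_{f-1}$ is multiplied by the length of the part of $(0,s]$ covered by gaps numbered from $f$ to $g$. That length is at most $\min\{1,D_g-D_{f-1}\}$, which proves (10).

Apply Lemma 3.2 to $Q_i$ with $c=z_i$ and $k=i$. Together with (10), it yields
$$A_i:=\varepsilon z_i+\int_0^{z_i}Q_i\ge b_i,\qquad Q_i(s)\ge b_i\quad(s\ge z_i).\tag{11}$$

*Step 4: a comparison function, and part (b).* Beyond $z_i$, inequality (10) is weaker than (5). We compensate by defining
$$\Phi_i(s)=\begin{cases}Q_i(s),&s\le z_i,\\[2pt] \min\bigl\{1,\ Q_i(s)+\frac{\varepsilon}{b_i}(Q_i(s)-b_i)\bigr\},&s>z_i.\end{cases}$$
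This function is nondecreasing, is at least $Q_i$, and equals $Q_i$ outside $(z_i,z_i+I_i]$.

It also satisfies (5) on $(0,1]$. For $s\le z_i$ this is (10). Let $z_i<s\le1$ with $\Phi_i(s)<1$. Then (10) gives $Q_i(s)\ge A_i+\int_{z_i}^sQ_i$. Using $A_i\ge b_i$,
$$\Phi_i(s)\ \ge\ A_i+\Bigl(1+\frac\varepsilon{b_i}\Bigr)\int_{z_i}^sQ_i\ \ge\ A_i+\int_{z_i}^s(\varepsilon+\Phi_i)\ =\ \varepsilon s+\int_0^s\Phi_i .$$

Property (5) is preserved by pointwise minima, so $\Phi=\min_i\Phi_i$ satisfies it on $(0,1]$. The points $\ell_1,\dots,\ell_N$ cut $(0,\delta]$ into at most $K$ intervals, and $\Phi$ is constant on each. Since $\varepsilon(1/\theta-1)=1$, Lemma 3.2 with $c=\delta$ and $k=K$ gives $\varepsilon\delta+\int_0^\delta\Phi\ge1$. By (5) and monotonicity, $\Phi=1$ on $[\delta,\infty)$. Consequently
$$\int_0^\infty(1-\Phi)\le\rho\delta-1\le\varepsilon .\tag{12}$$

An outer gap $g$ survives only if $G>g$. The expected total length of the surviving outer gaps is therefore at most $\int_0^{z_h}(1-Q_h)$. On this range $Q_h=\Phi_h\ge\Phi$, so (12) bounds the integral by $\varepsilon$. No gap grows, and hence $\mathbb E\,I(\Lambda)\le\varepsilon+\sum_iI_i$. This is (b).

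*Step 5: part (c).* The idle time before $j$ is $m_{G-1}$. Let $0<s\le m_N$, and let $g$ be the first gap with $\ell_g\ge s$. Then $\ell_g-d_g\le\ell_{g-1}<s$, so $q_g=Q_{i(g)}(s)$. It follows that
$$\Pr[m_{G-1}\ge s]=1-q_g\le1-\Phi(s)+\sum_i\bigl(\Phi_i(s)-Q_i(s)\bigr).\tag{13}$$

Next we show that
$$\Phi_i(s)-Q_i(s)\le\lambda_i+Q_i(s)-b_i\qquad(z_i<s\le z_i+I_i).\tag{14}$$
This range is nonempty only if $\Lambda_i$ has a gap, and then $i\le h\le N-1\le K-2$. With $t=Q_i(s)-b_i\ge0$,
$$\Phi_i(s)-Q_i(s)-t=\min\bigl\{1-b_i-2t,\ (\varepsilon/b_i-1)t\bigr\}.$$
If $b_i\ge\varepsilon$, this is at most $0\le\lambda_i$. Otherwise the first expression decreases in $t$ and the second increases. They meet at the value $(\varepsilon-b_i)(1-b_i)/(\varepsilon+b_i)$, which is at most $\lambda_i$ by Lemma 3.3. This proves (14).

Integrating (13), and using (12) and (14), we obtain
$$\mathbb E\,m_{G-1}\le\rho\delta-1+\sum_i\Bigl(\lambda_iI_i+\sum_{g\text{ in }\Lambda_i}d_g(q_g-b_i)\Bigr).\tag{15}$$
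The expected total length of the jobs of $B_i$ that precede $j$ is
$$\sum_{k\in B_i}p_k(1-q_{g(k)})=(1-b_i)\,p(B_i)-\sum_{k\in B_i}p_k(q_{g(k)}-b_i).\tag{16}$$

Label each gap $g$ of $\Lambda_i$ with $q_g-b_i$, and each job $k$ with $q_{g(k)}-b_i$. The labels are nonnegative by (11), and nondecreasing along the list. They thus form a nonnegative combination of indicator functions of suffixes, and (L3) gives
$$\sum_{g\text{ in }\Lambda_i}d_g(q_g-b_i)\le\sum_{k\in B_i}p_k(q_{g(k)}-b_i).$$
Combining this with (15) and (16),
$$\mathbb E\,C_j\le a+\rho\delta+\sum_i\bigl(\lambda_iI_i+(1-b_i)p(B_i)\bigr).$$
By the definition of $\lambda_i$, we have $1-b_i=\rho(1-z_i)-\varepsilon\lambda_i$. By (3), the right-hand side therefore equals $U_j(a)+\sum_i\lambda_i\xi(\Lambda_i)$. This is (c). □

The coefficients in Lemma 3.4 are nonnegative and do not depend on the layouts $\Lambda_i$. We can therefore use them as prices on idle time.

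**Proof of Theorem 3.1.** For a layout $\Lambda$ of a block $B$ and a price $\pi\ge0$, put
$$V_\pi(\Lambda)=\sum_{k\in B}w_k\,\eta_k(\Lambda)+\pi\,\xi(\Lambda).$$
We show by induction on $|B|$ that, for every $\pi\ge0$, some layout has $V_\pi(\Lambda)\le0$. Let $j$ be the first job processed in $B$. There are three cases.

*Case 1: $B=\{j\}$.* The list consisting of $j$ alone has $\eta_j=(1-\rho\delta)p_j\le0$ and $\xi<0$.

*Case 2: the span $B'$ of $j$ is a proper subset of $B$.* Then $B''=B\setminus B'$ is a block. Concatenating layouts $\Lambda'$ and $\Lambda''$ of these two blocks gives a layout $\Lambda$ of $B$. The jobs of $B''$ are delayed by $I(\Lambda')$, and their targets rise by $\varepsilon p(B')$. Hence
$$V_\pi(\Lambda)=V_{\pi+w(B'')}(\Lambda')+V_\pi(\Lambda''),$$
and both terms can be made nonpositive by induction.

*Case 3: $B$ is the span of $j$, and $j$ is split.* Put
$$\pi_i=\pi+w_j\lambda_i+\sum_{l>i}w(B_l)\ge0,$$
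and choose $\Lambda_i$ with $V_{\pi_i}(\Lambda_i)\le0$. Lemma 3.4 gives $\mathbb E\,V_\pi(\Lambda)\le\sum_iV_{\pi_i}(\Lambda_i)\le0$. So the best of the candidates $\Lambda^1,\dots,\Lambda^{N+1}$ has $V_\pi\le0$.

This completes the induction. Now let $F_1,F_2,\dots$ be the blocks of the maximal busy periods, with starting times $t_1<t_2<\cdots$. Choose a layout $\Lambda_i$ of $F_i$ with nonpositive value at the price $\sum_{l>i}w(F_l)$. Execute it from time $t_i+\sum_{l<i}I(\Lambda_l)$. Since $t_i+p(F_i)\le t_{i+1}$, the layouts do not overlap, and the schedule is feasible.

For $k\in F_i$, the inequality $t_i\ge\sum_{l<i}p(F_l)$ gives
$$C_k-\rho(L_k+\delta p_k)=\eta_k(\Lambda_i)+\sum_{l<i}I(\Lambda_l)-\varepsilon t_i\le\eta_k(\Lambda_i)+\sum_{l<i}\xi(\Lambda_l).$$
Multiply by $w_k$ and sum over all jobs. The right-hand side becomes the sum of the values of the chosen layouts, which is nonpositive. This proves (4).

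For the running time we may take $K=\kappa\le n$, since $(1-\delta/K)^K$ increases with $K$. The recursion visits $O(n)$ blocks, each with one price, and all prices can be computed in $O(n^2)$ operations. The probabilities $q_g$ are needed only in the analysis. In (7), the indices $g\ge G$ with $m_g<1+m_{G-1}$ form an interval whose ends move monotonically with $G$. Prefix sums therefore evaluate all candidates of one insertion in $O(n)$ operations, for a total of $O(n^2)$. □

### 3.2. Tight instances

Following Queyranne and Wang (see [7,11]), we use one long job and several short jobs with geometric weights. We let the spacing of the short jobs depend on $\delta$, and we also construct a cheap solution of the $x_{jt}$-LP.

Fix $K\ge2$ and $0<\delta\le1$. Put $\gamma=\delta/K$ and $\tau=1-\gamma$, and let $M$ be a large integer. Table 2 defines an instance with $K$ jobs and $K$ release dates. Constants in the $O(\cdot)$ terms below depend only on $K$ and $\delta$.

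**Table 2.** The tight instance.

| job | release date | processing time | weight |
|---|---|---|---|
| $0$ | $0$ | $M^2$ | $1$ |
| $i=1,\dots,K-1$ | $\lceil i\gamma M^2\rceil$ | $1$ | $\gamma\tau^{\,i-K}$ |

Let $W_i=1+\sum_{l>i}w_l=\tau^{\,i+1-K}$ for $0\le i\le K-1$, so that $w_i=\gamma W_{i-1}$ for $i\ge1$. Suppose that a nonpreemptive schedule starts job 0 at time $sM^2$. Every short job with $i\gamma>s$ must follow job 0. The cost is therefore at least $M^2f(s)$, where
$$f(s)=(s+1)\Bigl(1+\sum_{i:\,i\gamma>s}w_i\Bigr)+\sum_{i\ge1:\,i\gamma\le s}i\gamma\,w_i .$$
The function $f$ increases on each interval $[(i-1)\gamma,i\gamma)$ and on $[(K-1)\gamma,\infty)$. Moreover,
$$f(i\gamma)-f((i-1)\gamma)=\gamma W_{i-1}-w_i=0\qquad(1\le i\le K-1).$$
Its minimum is thus $f(0)=W_0$, and
$$OPT\ge\tau^{1-K}M^2.\tag{17}$$

Put $\mu=1+\sum_{i\ge1}i\gamma w_i$. The identity $f((K-1)\gamma)=f(0)$ says that $\mu+\delta-\gamma=\tau^{1-K}$, or equivalently
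$$\mu-(1-\delta)=(1-\tau^K)\,\tau^{1-K}.\tag{18}$$
A preemptive schedule can run each short job at its release date and job 0 in the remaining time. Hence
$$OPT^{pmtn}\le\mu M^2+O(1),\qquad\sum_jw_jp_j=M^2+O(1).\tag{19}$$

For the $x_{jt}$-LP, add a job $K$ with release date 0, processing time $M$ and weight 0. Its only purpose is to extend the horizon to $T=r_{K-1}+M^2+M+K-1$. The number of release dates and $\sum_j w_jp_j$ are unchanged, and (17) still holds. Consider the solution whose nonzero entries are
$$x_{it}=\frac1M\quad(1\le i<K,\ \ r_i<t\le r_i+M),\qquad x_{0,\;r_{K-1}+M+M^2}=\frac1M,$$
$$x_{0,\;M^2}=1-\frac1M,\qquad x_{K,\;M^2+M}=x_{K,\;M^2+2M}=\frac12 .$$
The entries of each job sum to 1, and for large $M$ all completion times are at most $T$. For large $M$, the entries in the first line occupy pairwise disjoint time intervals. So do those in the second line, whose values are at most $1-1/M$. The capacity constraints therefore hold, and
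$$LB^x\le M^2+\frac{r_{K-1}+M}M+\sum_{i=1}^{K-1}w_i(r_i+M)=\mu M^2+O(M).\tag{20}$$

Let $M\to\infty$ in (17)–(20). In view of (1) and (2), this shows that the infimum in the next theorem is at most $1-\tau^K$. Theorem 3.1, again with (1) and (2), gives the reverse inequality.

**Theorem 3.5.** *Let $K\ge2$ and $0<\delta\le1$, and let $LB$ be any of $LB^{BPP1}=LB^y$, $LB^{BPP2}$, $OPT^{pmtn}$ and $LB^x$. Over all instances with at most $K$ distinct release dates,*
$$\inf\ \frac{LB-(1-\delta)\sum_jw_jp_j}{OPT}=1-(1-\delta/K)^K .$$
*For the bounds other than $LB^x$, the same holds over all instances with $K$ jobs.*

For $K=1$ the infimum is $\delta$, attained by a single job released at time 0. Taking $\delta=1$ gives the ratios announced in the introduction.

**Corollary 3.6.** *On instances with at most $K$ distinct release dates, each of $BPP1$, $BPP2$, the $y_{jt}$-LP, the $x_{jt}$-LP and the optimal preemptive schedule has worst-case ratio exactly*
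$$\rho_K=\frac{K^K}{K^K-(K-1)^K}.$$
*Over all instances, each has worst-case ratio $\sup_K\rho_K=e/(e-1)$. For the bounds other than the $x_{jt}$-LP, the ratio on instances with $n$ jobs is exactly $\rho_n$.*

Finally, $\delta$ can be chosen according to the share of the bound that is due to processing times.

**Corollary 3.7.** *Let $1/(e-1)\le\sigma<1$, and let $\delta\in(0,1]$ solve $e^\delta-\delta=1/\sigma$. On instances with $\sum_jw_jp_j\ge\sigma\,LB^{BPP1}$, the worst-case ratio of $BPP1$ is exactly $1+\delta\sigma$.*

**Proof.** Since $(1-\delta/K)^K\le e^{-\delta}$ for every $K$, Theorem 3.1 gives
$$(1-e^{-\delta})\,OPT\le\bigl(1-(1-\delta)\sigma\bigr)LB^{BPP1}=\sigma(e^\delta-1)\,LB^{BPP1}.$$
The ratio is thus at most $\sigma e^\delta=1+\delta\sigma$.

For the converse, use Table 2 with a parameter $\delta'\in(0,\delta)$. As $K\to\infty$, we have $\tau^{1-K}\to e^{\delta'}$ and, by (18), $\mu\to e^{\delta'}-\delta'<1/\sigma$. By (2) and (19), the instance satisfies $\sum_jw_jp_j\ge\sigma\,LB^{BPP1}$ when $K$ and then $M$ are large. With (17), this shows that the worst-case ratio is at least $e^{\delta'}/(e^{\delta'}-\delta')$. Letting $\delta'\to\delta$ gives $\sigma e^\delta$. □
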